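\documentclass{amsart}
\usepackage{amssymb,hyperref}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{prpstn}[thrm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Hg}{{\mathbb H}}
\newcommand{\Hm}{{\mathcal H}}
\newcommand{\ve}{{\varepsilon}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

\begin{document}

\title[$k$-NN rule in subsets of the Heisenberg group]{Universal consistency of the $k$-NN rule in subsets of the Heisenberg group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By a recent theorem of Pestov, the $k$ nearest neighbour rule is not universally consistent in the Heisenberg group $\Hg^n$ with the Kor\'anyi metric. We ask in which closed subsets of the group it is universally consistent, and prove the following.
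\begin{enumerate}
\item The largest Hausdorff dimension of such a subset is exactly $\max\{2n,n+2\}$, whereas the group has dimension $2n+2$.
\item In $\Hg^1$ the subsets of the critical dimension $3$ are rigid: up to a null set, they lie on countably many Euclidean $C^2$ surfaces, at points where the tangent plane is vertical. Conversely, the rule is universally consistent in every compact set of such points of a $C^2$ surface.
\item The rule is universally consistent in a closed $C^2$ submanifold of $\Hg^n$ if and only if the symplectic form vanishes on it.
\end{enumerate}
For the Carnot--Carath\'eodory metric on $\Hg^1$ the critical dimension drops to $2$. The same results hold for the validity of the Lebesgue--Besicovitch differentiation theorem for all measures. We also disprove a statement on relative Nagata dimension left undecided in Pestov's article.
\end{abstract}

\maketitle

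\section{Introduction}

Stone \cite{stone} proved in 1977 that the $k$ nearest neighbour rule is universally consistent in the Euclidean space: whatever the law of the labelled data, its error tends to the Bayes error, provided $k$ tends to infinity more slowly than the sample size. The rule makes sense in any metric space, and the reach of Stone's theorem is now known. Completing the work of Preiss \cite{preiss}, Assouad and Quentin de Gromard \cite{AQ}, and C\'erou and Guyader \cite{CG}, Pestov \cite{P} has shown that the theorem holds in a complete separable metric space exactly when the space is sigma-finite dimensional in the sense of Nagata.

A prominent space that fails this test is the Heisenberg group $\Hg^n$ with the Kor\'anyi metric. It is doubling and has Hausdorff dimension $2n+2$, and for a while the $k$-NN rule was believed to be universally consistent in it \cite{KP}. The opposite follows from \cite{P} together with the families of balls found by Kor\'anyi and Reimann \cite{KR} and by Sawyer and Wheeden \cite{SW}.

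The distribution that defeats the rule lives on a compact set built for the purpose. Data, on the other hand, are often confined to a subset given in advance, such as a surface. So we ask: \emph{in which subsets of the Heisenberg group is the $k$-NN rule universally consistent?} The offending families of balls look very special, and one might hope to avoid them with an arbitrarily small loss of dimension. This is impossible.

\begin{thrm}\label{th:dim}
If the $k$-NN rule is universally consistent in a closed set $\Omega\subseteq\Hg^n$, then the Hausdorff dimension of $\Omega$, and even its packing dimension, is at most
\[\max\{2n,\,n+2\}.\]
For every $n$, there is a compact set of exactly this Hausdorff dimension in which the rule is universally consistent.
\end{thrm}

Here the dimensions, like the Hausdorff measure $\Hm^3$ below, refer to the Kor\'anyi metric. Thus one dimension has to be given up in $\Hg^1$, and two in all the other Heisenberg groups.

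In $\Hg^1=\R^3$ we can describe the sets of critical dimension up to null sets. The \emph{vertical part} of a surface is the set of its points at which the Euclidean tangent plane is parallel to the third coordinate axis, the centre of the group.

\begin{thrm}\label{th:rigid}
Let $\Omega$ be a closed subset of $\Hg^1$.
\begin{enumerate}
\item If the $k$-NN rule is universally consistent in $\Omega$, then $\Omega$ is covered by countably many Euclidean Lipschitz graphs over planes. Moreover, $\Hm^3$-almost all of $\Omega$ is covered by the vertical parts of countably many Euclidean $C^2$ surfaces.
\item If $\Omega$ is a compact subset of the vertical part of a $C^2$ surface, then the $k$-NN rule is universally consistent in $\Omega$.
\end{enumerate}
Consequently, a Borel probability measure $\mu\ll\Hm^3$ gives mass arbitrarily close to one to compact sets in which the rule is universally consistent if and only if $\mu$ is carried by the vertical parts of countably many $C^2$ surfaces.
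\end{thrm}

No regularity of $\Omega$ is assumed in (1). Rectifiability of the second order, and in the Euclidean sense at that, comes from the consistency of a learning rule alone. For smooth subsets there is an exact criterion in all dimensions.

\begin{thrm}\label{th:mfd}
Let $S$ be a $C^2$ submanifold of $\R^{2n+1}=\Hg^n$, without boundary and closed as a subset. The $k$-NN rule is universally consistent in $S$ if and only if the form $\sum_{i=1}^n dx_i\wedge dy_i$ vanishes on $S$.
\end{thrm}

In $\Hg^1$, therefore, the rule is universally consistent in $C^2$ curves and in vertical cylinders over $C^2$ plane curves. It is not universally consistent in any compact $C^2$ surface (look at a highest point), nor in the plane $\R^2\times\{0\}$. The last example gives an explicit metric on $\R^2$, compatible with the usual topology, under which the rule fails:
\[\big((x,y),(x',y')\big)\longmapsto\Big(\big((x-x')^2+(y-y')^2\big)^2+4(xy'-yx')^2\Big)^{1/4}.\]

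The answer to our question is sensitive to the choice of a homogeneous metric.

\begin{thrm}\label{th:cc}
Equip $\Hg^n$ with the Carnot--Carath\'eodory metric. Every closed set in which the $k$-NN rule is universally consistent has packing dimension at most $2n$. For $n=1$ the bound is attained, also for the Hausdorff dimension.
\end{thrm}

Le Donne and Rigot \cite{LR1} found a homogeneous metric on $\Hg^n$ with the Besicovitch covering property, under which the rule is therefore universally consistent in the whole group. So three bi-Lipschitz equivalent homogeneous metrics on $\Hg^1$ have the critical dimensions $2$, $3$ and $4$.

The closest earlier work is on the Besicovitch covering property \cite{KR,SW,rigot,LR1,LR2,NR}. It keeps the whole group and varies the metric, and it shows that the sets we are looking for have empty interior. We know of no earlier determination of their size or structure. From \cite{KR,SW,rigot} we take the device of producing disconnected families of balls from centres that approach a point very quickly. Our main new ingredient is the use of points $(z,t)$ in the range
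\[\abs z^2\ll\abs t\ll\abs z.\]
Such points look vertical under the dilations of the group, and horizontal under the Euclidean ones. We show that finite Nagata dimension restricts their directions severely. The first point of view then leads to Theorem \ref{th:dim}, and the second to Theorems \ref{th:rigid} and \ref{th:mfd}.

Section \ref{s:prelim} fixes the notation, and Section \ref{s:nagata} contains the geometric lemmas. The four theorems are proved in Sections \ref{s:dim}--\ref{s:cc}. In Section \ref{s:preiss} we use a vertical plane to disprove a statement which \cite{P} reads in \cite{preiss} and leaves undecided.

\section{Preliminaries}\label{s:prelim}

\subsection{General setting}
We will work with the centres of disconnected families of balls rather than with the balls themselves.

\begin{dfntn}
A \emph{star with hub} $h$ is a set of at least two points $p_i$ of a metric space such that
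\[d(p_i,p_j)>\max\{d(p_i,h),d(p_j,h)\}\quad\text{for }i\neq j.\]
Its \emph{radius} is $\sup_i d(p_i,h)$.
\end{dfntn}

The condition says that none of the closed balls $\bar B_{d(p_i,h)}(p_i)$, all of which contain $h$, contains the centre of another. The hub is never a point of the star.

By \cite[Section 3]{P}, a subset $X$ of a metric space $\Omega$ has \emph{finite Nagata dimension in $\Omega$} if and only if, for some $r>0$, the stars in $X$ with hub in $\Omega$ and radius $<r$ have bounded cardinality. When this holds with $\Omega=X$, we simply call $X$ \emph{finite dimensional}. The space $\Omega$ is \emph{sigma-finite dimensional} if it is a countable union of sets of finite Nagata dimension in $\Omega$. These sets can be taken closed \cite[Section 3]{P}, and each of them is in particular finite dimensional.

The following result is all we need from learning theory. Distance ties are broken uniformly at random.

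\begin{thrm}[{\cite[Theorems 1.1 and 1.3]{P}, building on \cite{preiss,AQ,CG}}]\label{th:P}
For a complete separable metric space $\Omega$, these properties are equivalent:
\begin{enumerate}
\item the $k$-NN rule is universally consistent in $\Omega$;
\item for every locally finite Borel measure, the averages of an integrable function over shrinking concentric balls converge to the function almost everywhere;
\item $\Omega$ is sigma-finite dimensional;
\item under every distribution, the asymptotic error of the $1$-NN rule is at most twice the Bayes error.
\end{enumerate}
\end{thrm}

We use (1)$\iff$(3) without further mention. All our theorems are equally statements about the properties (2) and (4).

\subsection{The Heisenberg group}
For $z=(x,y)$ and $w=(x',y')$ in $\R^n\times\R^n$, put $\omega(z,w)=\langle x,y'\rangle-\langle y,x'\rangle$. Then $\abs{\omega(z,w)}\leq\abs z\abs w$, where $\abs\cdot$ always denotes the Euclidean norm. We write $\hat z=z/\abs z$, and $\dist$ for the Euclidean distance to a set. A linear subspace of $\R^{2n}$ is \emph{isotropic} if $\omega$ vanishes on it. Its dimension is then at most $n$.

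The group $\Hg^n$ is $\R^{2n}\times\R$ with the product and the norm
\[(z,t)(w,s)=\big(z+w,\,t+s-2\omega(z,w)\big),\qquad \norm{(z,t)}=(\abs z^4+t^2)^{1/4}.\]
The Kor\'anyi distance $d(p,q)=\norm{p^{-1}q}$ between $p=(z,t)$ and $q=(w,s)$ is given by
\begin{equation}\label{eq:d}
d(p,q)^4=\abs{z-w}^4+\big(t-s-2\omega(z,w)\big)^2.
\end{equation}
This metric is complete and doubling, and it induces the Euclidean topology. The dilations $\delta_\lambda(z,t)=(\lambda z,\lambda^2t)$ are automorphisms multiplying distances by $\lambda$. The projection $\pi(z,t)=z$ is a $1$-Lipschitz homomorphism. Left translations are isometries, and they are also affine maps of $\R^{2n+1}$.

The left-invariant form equal to $dt$ at the origin is
\[\alpha=dt+2\sum_i(x_i\,dy_i-y_i\,dx_i),\qquad\text{with}\quad d\alpha=4\sum_i dx_i\wedge dy_i.\]
A point $h$ of a submanifold $S$ is \emph{characteristic} if $\alpha$ vanishes on $T_hS$, that is, if the tangent space of $h^{-1}S$ at $0$ lies in $\{t=0\}$. Submanifolds are always embedded.

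\subsection{Coverings}
The packing dimension of a set is the infimum of those $\gamma$ for which the set is a countable union of bounded sets of upper box dimension at most $\gamma$. It is no smaller than the Hausdorff dimension.

\begin{lmm}\label{l:column}
Let $0<\rho\leq R$, $\abs{w_0}\leq R$ and $H\geq\rho R$. The set $\{(w,s)\colon\abs{w-w_0}\leq\rho,\ \abs s\leq H\}$ can be covered by at most $C(n)H/\rho^2$ sets of diameter $\leq\rho$.
\end{lmm}

\begin{proof}
Since $\omega(w_0,w)=\omega(w_0,w-w_0)$, the left translation by $(-w_0,0)$ moves the set into $\{\abs w\leq\rho,\ \abs s\leq 3H\}$. Cut this cylinder into slices of height $\rho^2$. Each slice lies in a ball of radius $2\rho$, and the doubling property finishes the proof.
\end{proof}

The next lemma is well known; see \cite{balogh} for the second assertion. By \emph{area} we mean the Euclidean two-dimensional Hausdorff measure.

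\begin{lmm}\label{l:null}
In $\Hg^1$, sets of zero area are $\Hm^3$-null. So is the set of characteristic points of a $C^1$ surface.
\end{lmm}

\begin{proof}
For $r\leq\kappa$, Lemma \ref{l:column} covers the set $h\cdot\{\abs z\leq r,\ \abs t\leq\kappa r\}$ by sets of diameter $\leq r$ whose cubed diameters add up to at most $C\kappa r^2$. If $h$ stays in a bounded region and $\kappa$ is a large constant, this set contains the Euclidean $r$-ball around $h$. The first assertion follows.

Let $Q$ be a compact set of characteristic points. For any $\kappa>0$ and all small $r$, uniformly in $h\in Q$, the same set contains the part of $Q$ within the Euclidean distance $r$ of $h$. As $Q$ is covered by $O(r^{-2})$ Euclidean $r$-balls centred in $Q$, we get $\Hm^3(Q)=O(\kappa)$. Hence $\Hm^3(Q)=0$.
\end{proof}

\section{Nagata dimension of subsets of the Heisenberg group}\label{s:nagata}

\subsection{Building stars}
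By convexity, $\abs{z-w}^4\geq\abs z^4-4\abs z^3\abs w$ and $(t-u)^2\geq t^2-2tu$. So for $p=(z,t)$ and $q=(w,s)$ with $w\neq0$, formula \eqref{eq:d} gives
\begin{equation}\label{eq:key}
\frac{d(p,q)^4-\norm p^4}{4\abs w}\ \geq\ t\,\omega(\hat w,z)-\abs z^3-\frac{\abs t}2\cdot\frac{\abs s}{\abs w}.
\end{equation}
The last term is negligible when $q$ is close enough to the horizontal hyperplane in the Euclidean sense.

\begin{lmm}\label{l:deflect}
Let $X\subseteq\Hg^n$ be finite dimensional and $h\in X$. Suppose that the points $p_j=(z_j,t_j)\in h^{-1}X$ satisfy $0\neq z_j\to0$, $t_j/\abs{z_j}\to0$ and $\hat z_j\to e$. Then
\[t_j\,\omega(e,z_j)\leq\abs{z_j}^3\quad\text{for all large }j.\]
\end{lmm}

\begin{proof}
Otherwise we may assume that $c_j=t_j\omega(e,z_j)-\abs{z_j}^3>0$ for all $j$. For $p=p_i$ fixed and $q=p_j$, the right-hand side of \eqref{eq:key} tends to $c_i$ as $j\to\infty$. Hence $d(p_i,p_j)>\norm{p_i}>\norm{p_j}$ for all large $j$. A subsequence is therefore an infinite star with hub $0\in h^{-1}X$. Its tails have arbitrarily small radii, a contradiction.
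\end{proof}

Call a vector \emph{tangent} to a set $Y\subseteq\R^{2n+1}$ at $0$ if it is a limit of vectors $q_j/\rho_j$ with $q_j\in Y$ and $\rho_j\downarrow0$. The scaling here is Euclidean.

\begin{lmm}\label{l:tangent}
Let $X\subseteq\Hg^n$ be finite dimensional and $h\in X$. Let $V$ be a linear subspace all of whose vectors are tangent to $h^{-1}X$ at $0$. Then $V\subseteq\{t=0\}$ or $\pi(V)$ is isotropic.
\end{lmm}

\begin{proof}
Suppose that $V$ contains a vector $(u,1)$. We claim that $\omega(e,u)=0$ whenever $(e,0)\in V$. If not, we can arrange $\abs e=1$ and $\omega(e,u)>0$. For each $\lambda>0$, the set $h^{-1}X$ contains points
\[(z,t)=\rho\big((e+\lambda u,\lambda)+o(1)\big)\]
along a sequence $\rho\downarrow0$. For them, $t\omega(e,z)=\rho^2(\lambda^2\omega(e,u)+o(1))$, which exceeds $\abs z^3$ when $\rho$ is small. Choosing one such point, far enough along the sequence, for each $\lambda=1/j$, we contradict Lemma \ref{l:deflect}.

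If also $(e',0)\in V$, the claim applied to $(u+e',1)$ gives $\omega(e,e')=0$. Since $\pi(V)$ is spanned by $u$ and such vectors $e$, it is isotropic.
\end{proof}

\begin{dfntn}
A sequence $(z_j,t_j)$ with $z_j\neq0$ and $t_j\neq0$ is \emph{intermediate} if
\[\abs{z_j}^2/\abs{t_j}\to0\quad\text{and}\quad\abs{t_j}/\abs{z_j}\to0.\]
Such a sequence necessarily tends to $0$. For $h\in X\subseteq\Hg^n$, let $D_X(h)$ be the set of all limits $\lim\hat z_j$ along intermediate sequences in $h^{-1}X$.
\end{dfntn}

\begin{prpstn}\label{p:directions}
If $X\subseteq\Hg^n$ is finite dimensional, then for every $h\in X$ the set $D_X(h)$ is covered by finitely many isotropic subspaces.
\end{prpstn}

\begin{proof}
Suppose not. Then for one of the signs $\sigma=\pm1$, the set $D$ of limits along intermediate sequences with $\sigma t_j>0$ is not covered by finitely many isotropic subspaces. Let $V$ be a subspace of least dimension such that $D\cap V$ is not covered in this way.

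The space $V$ is not isotropic, so $V_0=\{v\in V\colon\omega(v,V)=0\}$ is a proper subspace of $V$. By minimality, $D\cap V$ is not contained in a finite union of proper subspaces of $V$. Hence we can successively pick $e_1,e_2,\ldots\in D\cap V\setminus V_0$ with $\omega(e_i,e_j)\neq0$ for all $i\neq j$. By Ramsey's theorem we may assume that the sign of $\omega(e_i,e_j)$ is the same for all $i<j$.

Fix $m$. Reversing the order of $e_1,\ldots,e_m$ if necessary, we find $\beta>0$ with
\[\sigma\omega(e_j,e_i)>3\beta\qquad(1\leq i<j\leq m).\]
Now choose points $p_j=(z_j,t_j)\in h^{-1}X$, for $j=1,\ldots,m$ in turn, such that
\[\sigma t_j>0,\qquad\abs{\hat z_j-e_j}<\beta/2,\qquad\abs{z_j}^2<\beta\abs{t_j},\]
and such that $\norm{p_j}<\norm{p_i}$ and $\abs{t_j}/\abs{z_j}<\beta\abs{z_i}$ for all $i<j$. For $p=p_i$ and $q=p_j$ with $i<j$, the right-hand side of \eqref{eq:key} is at least
\[(2\beta-\beta-\beta/2)\abs{t_i}\abs{z_i}>0.\]
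So the $p_j$ form a star with hub $0$. As $m$ is arbitrary and $\norm{p_1}$ can be as small as we like, $X$ is not finite dimensional.
\end{proof}

\subsection{Bounding stars}
The next two lemmas are pigeonhole arguments in the manner of Stone's cone lemma \cite{stone}. If $0<\abs w\leq\abs z$ and $\abs{\hat z-\hat w}\leq1/2$, then $\abs{z-w}^2\leq\abs z^2-\frac12\abs z\abs w$, and hence
\begin{equation}\label{eq:cone}
\abs{z-w}^4\leq\abs z^4-\tfrac12\abs z^3\abs w.
\end{equation}

\begin{lmm}\label{l:horizontal}
Let $M\geq1$. The stars with hub $0$ contained in $\{\abs t\leq M\abs z^2\}$ have cardinality bounded in terms of $n$ and $M$.
\end{lmm}

\begin{proof}
All points of such a star have $z\neq0$. Put $\kappa=1/(20M)$. A large enough star contains two points $p=(z,t)$ and $q=(w,s)$ with $\abs w\leq\abs z$ and $\abs{\hat z-\hat w}\leq\kappa$, for which $a=t/\abs z^2$ and $b=s/\abs w^2$ differ by at most $\kappa$. Then $\abs{\omega(z,w)}\leq\kappa\abs z\abs w$ and $t-s=a(\abs z^2-\abs w^2)+(a-b)\abs w^2$. Therefore
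\[\abs{t-s-2\omega(z,w)}\leq\abs t+3\kappa\abs z\abs w.\]
Together with \eqref{eq:cone}, this gives
\[d(p,q)^4-\norm p^4\leq\big(-\tfrac12+6\kappa M+9\kappa^2\big)\abs z^3\abs w<0,\]
which is impossible in a star.
\end{proof}

\begin{lmm}\label{l:vertical}
Let $M\geq1$, and let $L$ be an isotropic subspace. The stars with hub $0$ and radius less than $r_0=1/(512M)$ contained in
\[\{(z,t)\colon\dist(z,L)\leq M(\abs z^2+t^2)\}\]
have cardinality bounded in terms of $n$ and $M$.
\end{lmm}

\begin{proof}
By Lemma \ref{l:horizontal}, we may assume that all points of the star satisfy $\abs t>2\abs z^2$. Put $c=1/(64M)$. A large enough star contains two points $p=(z,t)$ and $q=(w,s)$ such that
\begin{itemize}
\item $ts>0$ and $\abs s\leq\abs t$;
\item either $z=w=0$, or both are non-zero and $\abs{\hat z-\hat w}\leq1/2$;
\item either (I) $\abs t\geq c\abs z$ and $\abs s\geq c\abs w$, or (II) $\abs t<c\abs z$ and $\abs s<c\abs w$.
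\end{itemize}
We will obtain the contradiction $d(p,q)<\norm p$.

This inequality holds as soon as
\begin{equation}\label{eq:smallomega}
\abs{\omega(z,w)}\leq\abs s/8.
\end{equation}
Indeed, $u=s+2\omega(z,w)$ then has the sign of $t$, and $\frac34\abs s\leq\abs u\leq\frac54\abs t$. So $(t-u)^2-t^2\leq-\frac9{16}\abs{ts}$. Also $\abs{z-w}\leq\max\{\abs z,\abs w\}$ by \eqref{eq:cone}, so $\abs{z-w}^4-\abs z^4\leq\abs w^4\leq\frac14\abs{ts}$.

In case (I), $\abs{\omega(z,w)}\leq r_0\abs s/c$, which is \eqref{eq:smallomega}.

In case (II), $\dist(z,L)\leq2M\abs z^2$ and $\dist(w,L)\leq2M\abs w^2$. Let $z_L,w_L$ be the orthogonal projections onto $L$. Since $L$ is isotropic,
\[\abs{\omega(z,w)}=\abs{\omega(z-z_L,w)+\omega(z_L,w-w_L)}\leq2M\abs z\abs w(\abs z+\abs w).\]
If $\abs z\leq\abs w$, this is at most $4M\abs w^3\leq2Mr_0\abs s$, and \eqref{eq:smallomega} holds again. If $\abs w\leq\abs z$, it is at most $4M\abs z^2\abs w$. Using $\abs{t-s}\leq\abs t<c\abs z$, we then get
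\[\big(t-s-2\omega(z,w)\big)^2-t^2\leq(16cM+64M^2r_0^2)\abs z^3\abs w<\tfrac12\abs z^3\abs w,\]
and \eqref{eq:cone} completes the proof.
\end{proof}

\begin{prpstn}\label{p:sufficient}
Let $Q$ be a compact subset of a $C^2$ submanifold $S\subseteq\Hg^n$. If $\pi(T_hS)$ is isotropic for every $h\in Q$, then $Q$ is finite dimensional.
\end{prpstn}

\begin{proof}
By Taylor's formula and compactness, $\dist(p-h,T_hS)\leq C\abs{p-h}^2$ for all $h,p\in Q$. Write $h^{-1}p=(z,t)$. Then $z=\pi(p-h)$, and $\abs{p-h}\leq C'\abs{(z,t)}$ because $Q$ is bounded. Hence $\dist(z,\pi(T_hS))\leq M(\abs z^2+t^2)$, with $M$ independent of $h$ and $p$. Apply Lemma \ref{l:vertical} to $h^{-1}Q$.
\end{proof}

\section{Proof of Theorem \ref{th:dim}}\label{s:dim}

\subsection{The upper bound}
A sigma-finite dimensional set is a countable union of finite dimensional ones. In view of Proposition \ref{p:directions}, it suffices to prove the following and take $\ell=n$.

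\begin{prpstn}\label{p:packing}
Let $X\subseteq\Hg^n$ and $\ell\geq0$. Suppose that each set $D_X(h)$, $h\in X$, is covered by finitely many linear subspaces of dimension $\leq\ell$. Then the packing dimension of $X$ is at most $\max\{2n,\ell+2\}$.
\end{prpstn}

The idea is to distinguish two kinds of points at each scale. If another point of $X$ lies almost exactly above or below $q$, then near $q$ the projection of $X$ is almost $\ell$-dimensional. If there is no such point, the position of $q$ is almost determined by its projection.

\subsubsection{Making the hypothesis uniform}
Fix $\gamma>\max\{2n,\ell+2\}$. For $h\in X$, let $W_h\supseteq D_X(h)$ be a union of $M(h)\geq1$ subspaces of dimension $\leq\ell$. It is enough to treat the set $X_M=\{h\colon M(h)=M\}$ for a fixed $M$. Choose $\eta\in(0,1/2)$ with
\begin{equation}\label{eq:eta}
C_1M\eta^{\gamma-\ell-2}\leq1/2,
\end{equation}
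where $C_1=C_1(n)$ is the constant appearing in \S\ref{ss:shadow} below.

For every $h\in X_M$ there is $\ve\in(0,1)$ such that, for all $(z,t)\in h^{-1}X$,
\begin{equation}\label{eq:uniform}
\abs z^2\leq\ve\abs t\ \text{ and }\ \abs t\leq\ve\abs z\quad\Longrightarrow\quad\dist(z,W_h)\leq\eta\abs z.
\end{equation}
Otherwise, counterexamples for $\ve=1/j$ would form an intermediate sequence whose directions accumulate outside $W_h$.

So $X_M$ is a countable union of bounded sets on each of which one value of $\ve$ serves all $h$. Fix such a set $A$, and let $N(r)$ be the least number of sets of diameter $\leq r$ needed to cover it. We will show that $N(r)=O(r^{-\gamma})$, which proves the proposition.

Put $\Lambda=3+4/\ve$. Let $J>1$ be a constant to be chosen later, and let
\[0<r\leq r_1=\ve\eta/(J^2+3).\]
Call a point $q\in A$ \emph{shadowed} if there is $h\in A$ such that $h^{-1}q=(z,t)$ satisfies
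\[\abs z\leq\eta r,\qquad\Lambda r^2\leq\abs t\leq J^2r^2.\]

\subsubsection{Shadowed points}\label{ss:shadow}
Let $q$ and $h$ be as above. Take $q'\in A$ with $d(q,q')\leq r$, and write $q^{-1}q'=(w,s)$. Then $h^{-1}q'=(z',t')$, where $z'=z+w$ and $\abs{t'-t}\leq3r^2$. Thus
\[\abs{z'}\leq2r,\qquad 4r^2/\ve\leq\abs{t'}\leq\ve\eta r.\]
If $\abs{z'}\geq\eta r$, then \eqref{eq:uniform} gives $\dist(z',W_h)\leq2\eta r$. If $\abs{z'}<\eta r$, the same bound holds because $0\in W_h$. In both cases $\dist(w,W_h)\leq3\eta r$.

The set of all such $w$ with $\abs w\leq r$ is covered by $C(n)M\eta^{-\ell}$ Euclidean balls of radius $\eta r$ centred in it. Apply Lemma \ref{l:column} to each of them, with $\rho=\eta r$, $R=r$ and $H=r^2$. We find that $A\cap\bar B_r(q)$ is covered by $C_1M\eta^{-\ell-2}$ sets of diameter $\leq\eta r$. Hence all the shadowed points are covered by $C_1M\eta^{-\ell-2}N(r)$ such sets.

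\subsubsection{The remaining points}
Cover the unshadowed points of $A$ by $N(Jr)$ sets of diameter $\leq Jr$. Split each of them into at most $C(n)(J/\eta)^{2n}$ parts whose projections under $\pi$ have diameter $\leq\eta r$.

Let $h,q$ be unshadowed points in the same part, and let $h^{-1}q=(z,t)$. Then $\abs z\leq\eta r$ and $\abs t\leq J^2r^2$. Since $q$ is not shadowed, $\abs t<\Lambda r^2$, and so $d(h,q)\leq(1+\Lambda^2)^{1/4}r$. By the doubling property, the unshadowed points are covered by $C_2J^{2n}N(Jr)$ sets of diameter $\leq\eta r$. Here $C_2$ depends on $n$, $\eta$ and $\ve$, but not on $J$.

\subsubsection{The recursion}
We have shown that
\[N(\eta r)\leq C_1M\eta^{-\ell-2}N(r)+C_2J^{2n}N(Jr)\qquad(0<r\leq r_1).\]
Choose $J$ with $C_2J^{2n-\gamma}\leq1/2$. By \eqref{eq:eta}, the function $g(r)=r^\gamma N(r)$ satisfies
\[g(\rho)\leq\max\{g(\rho/\eta),\,g(J\rho/\eta)\}\qquad(0<\rho\leq\eta r_1).\]
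Starting from any $\rho\leq\eta r_1$, finitely many applications of this inequality lead to the interval $[\eta r_1,Jr_1]$, on which $g$ is bounded. So $g$ is bounded near zero. This proves Proposition \ref{p:packing}. \qed

\subsection{Sharpness}

\subsubsection{Dimension $n+2$}
Let $L$ be an isotropic subspace of dimension $n$. In the subgroup $L\times\R$, the Lebesgue measure of a ball of radius $r$ is a constant times $r^{n+2}$. The closed unit ball of this subgroup therefore has Hausdorff dimension $n+2$. It is finite dimensional by Proposition \ref{p:sufficient}.

\subsubsection{Dimension $2n$}
We use horizontal self-similar sets, of the kind studied by Balogh and Tyson \cite{BT}. For an integer $b\geq3$, let $E_b$ be the attractor of the similarities
\[f_a(p)=(a,0)\,\delta_{1/b}(p),\qquad a\in\{0,\ldots,b-2\}^{2n}.\]
The projection $\pi(E_b)$ is the attractor of the maps $z\mapsto a+z/b$. The set $\pi(f_a(E_b))$ lies in the cube $a+[0,\frac{b-2}{b-1}]^{2n}$, and these cubes are at least $1/(b-1)$ apart. Hence $\pi(E_b)$ has Hausdorff dimension $2n\log(b-1)/\log b$. The dimension of $E_b$ is no smaller, since $\pi$ is Lipschitz.

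Let $p,q\in E_b$ lie in different pieces $f_a(E_b)$, and write $p^{-1}q=(z,t)$. Then $\abs z\geq1/(b-1)$, while $t$ is bounded. So $\abs t\leq M_b\abs z^2$ for a constant $M_b\geq 1$. Applying a map $f_a$ to both points does not change the ratio $\abs t/\abs z^2$, so the inequality holds for all pairs in $E_b$. By Lemma \ref{l:horizontal}, $E_b$ is finite dimensional.

Fix a unit vector $e\in\R^{2n}$, and put a dilated and translated copy $E_b'$ of $E_b$ inside the ball of radius $2^{-b}/10$ around $(2^{-b}e,0)$. The set $\Omega=\{0\}\cup\bigcup_bE'_b$ is compact and has Hausdorff dimension at least $2n$. Each $E_b'$ is at a positive distance from the rest of $\Omega$, so it has finite Nagata dimension in $\Omega$. So does the singleton $\{0\}$. Thus $\Omega$ is sigma-finite dimensional.

For each $n$, one of our two examples has dimension at least $\max\{2n,n+2\}$, and the upper bound gives equality. \qed

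\section{Proof of Theorem \ref{th:rigid}}\label{s:rigid}

In $\R^2$ the isotropic subspaces are the lines and $\{0\}$. So for a surface $S\subseteq\Hg^1$, the space $\pi(T_hS)$ is isotropic exactly on the vertical part of $S$. Assertion (2) is therefore a case of Proposition \ref{p:sufficient}.

To prove (1), it suffices to consider a compact finite dimensional set $X\subseteq\Hg^1$.

\subsection{Rectifiability of the first order}

\subsubsection{Lipschitz graphs}
Let $h\in X$. By Proposition \ref{p:directions}, the set $D_X(h)$ is finite, so it misses a non-degenerate closed arc $I$ of the unit circle. For some $\ve>0$, the set $h^{-1}X$ misses the truncated cone
\[\{(z,t)\colon\hat z\in I,\ \ \ve/2<t/\abs z<\ve,\ \ 0<\abs z<\ve^2\}.\]
Indeed, points of these cones for $\ve=1/j$ would form an intermediate sequence with directions in $I$.

Left translations are affine. Hence $X$ misses $h+\Gamma$, where $\Gamma$ is a truncated open circular cone with vertex $0$. We can take $\Gamma$ from a fixed countable family.

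The rest is a classical argument. Split the set of those $h\in X$ that share a given $\Gamma$ into countably many pieces of small Euclidean diameter. The difference of two points of one piece lies neither in the untruncated cone nor, by symmetry, in its opposite. So each piece lies on a Lipschitz graph over the plane orthogonal to the axis of $\Gamma$.

\subsubsection{Vertical tangent planes}
Up to a set of zero area, a Lipschitz graph is covered by countably many $C^1$ surfaces \cite[3.1.16]{federer}. Let $S$ be one of them. Almost every $h\in X\cap S$, with respect to area, is a density point of $X\cap S$ in $S$. At such a point, every vector tangent to $h^{-1}S$ at $0$ is tangent to $h^{-1}X$. By Lemma \ref{l:tangent}, $h$ is characteristic or lies in the vertical part of $S$.

In view of Lemma \ref{l:null}, it remains to prove the following: \emph{a compact set $K\subseteq X$ lying in the vertical part of a $C^1$ surface $S$ is covered, up to zero area, by the vertical parts of countably many $C^2$ surfaces.}

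\subsection{Rectifiability of the second order}

\subsubsection{Coordinates}
Denote the coordinates of points of $\Hg^1$ by $(x,y,\tau)$, keeping the letters $(z,t)$ for $h^{-1}p$. Rotations about the vertical axis are isometric automorphisms. After localizing and rotating, we may assume that $S$ is a graph $y=\varphi(x,\tau)$ over an open set, where $\varphi$ is $C^1$ and $\partial_\tau\varphi=0$ on $K$. We identify $K$ with its projection to the $(x,\tau)$-plane. Lines and null sets will be taken in that plane.

Put $\theta=\partial_x\varphi$. For $h=(x,y,\tau)$ and $p=h+(\Delta x,\Delta y,\Delta\tau)$ in $K$, the remainder in the first order Taylor formula for $\varphi$ is
\[R(h,p)=\Delta y-\theta(h)\Delta x.\]
Also, $h^{-1}p=(z,t)$ with
\begin{equation}\label{eq:zt}
z=(\Delta x,\Delta y),\qquad t=\Delta\tau+2(x\Delta y-y\Delta x).
\end{equation}

\subsubsection{A one-sided bound along lines}
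Fix $h\in K$, and put $c=2(y-x\theta(h))$. We claim that, for every sufficiently small $\lambda>0$, the ratio $R(h,p)/(\Delta x)^2$ is bounded above as $p\neq h$ runs over the points of $K$ on the line $\Delta\tau=(c+\lambda)\Delta x$.

Suppose that it is unbounded above for a given $\lambda>0$. Since $R$ is bounded, the ratio tends to $+\infty$ along a sequence $p\to h$ on the line. We may assume that $\Delta x$ has a constant sign $\sigma$ along it. Put
\[\nu=\sqrt{1+\theta(h)^2},\qquad e=\sigma\,(1,\theta(h))/\nu.\]
We have $\Delta y=(\theta(h)+o(1))\Delta x$, so \eqref{eq:zt} gives $t=(\lambda+o(1))\Delta x$ and $\hat z\to e$. Far enough along the sequence, $\abs t/\abs z\leq2\lambda$ and
\[t\,\omega(e,z)=\frac{\lambda+o(1)}{\nu}\,\abs{\Delta x}\,R(h,p)>\abs z^3.\]
If this happened for a sequence of values $\lambda\downarrow0$, we could take the same $\sigma$ for infinitely many of them, and a diagonal sequence would contradict Lemma \ref{l:deflect}. The claim follows.

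In particular, every $h\in K$ admits two distinct rational slopes $\xi_1,\xi_2$ and an integer $N$ such that
\begin{equation}\label{eq:onesided}
R(h,p)\leq N(\Delta x)^2\quad\text{for all $p\in K$ with }\Delta\tau\in\{\xi_1\Delta x,\,\xi_2\Delta x\}.
\end{equation}
For fixed $\xi_1,\xi_2,N$, the set of $h\in K$ that fail \eqref{eq:onesided} is a projection of a sigma-compact set, so the set of those that satisfy it is Borel. By inner regularity, it suffices to treat a compact set $E\subseteq K$ all of whose points satisfy \eqref{eq:onesided} with the same $\xi_1,\xi_2,N$. Call the lines with these two slopes \emph{coordinate lines}.

\subsubsection{A two-sided bound along lines}
The identity
\begin{equation}\label{eq:sym}
R(h,p)+R(p,h)=(\theta(p)-\theta(h))\Delta x
\end{equation}
and \eqref{eq:onesided} show that $\theta-2Nx$ is a non-increasing function of $x$ on the intersection of $E$ with any coordinate line. Being bounded, it extends to a monotone function on the whole line, and the extension is differentiable almost everywhere.

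For an integer $N'$, let $G$ be the set of $h\in E$ such that $\abs{\theta(p)-\theta(h)}\leq N'\abs{\Delta x}$ for all $p\in E$ on the two coordinate lines through $h$. As before, $G$ is Borel. By Fubini's theorem, applied to each of the two directions, these sets exhaust almost all of $E$ as $N'\to\infty$. So we may fix $N'$ and work with $G$. Using \eqref{eq:onesided} and \eqref{eq:sym} once more, we obtain
\begin{equation}\label{eq:lines}
\abs{\theta(p)-\theta(h)}\leq N'\abs{\Delta x},\qquad\abs{R(h,p)}\leq(N+N')(\Delta x)^2
\end{equation}
whenever $h,p\in G$ lie on a common coordinate line.

\subsubsection{Arbitrary pairs of points}
We now argue as in the classical passage from approximate partial derivatives to the approximate differential (cf.\ \cite[3.1.4]{federer}). Let $(u,v)$ be linear coordinates in which the coordinate lines are $u=\mathrm{const}$ and $v=\mathrm{const}$. Let $G_j$ consist of those $(u,v)\in G$ for which, whenever $0<r\leq1/j$, the set
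\[\{v'\in[v-r,v+r]\colon(u,v')\notin G\}\]
has length less than $r/2$. By the Lebesgue density theorem on lines and Fubini's theorem, the sets $G_j$ cover almost all of $G$.

Let $h=(u,v)$ and $p=(u',v')$ be distinct points of $G_j$, and suppose that $r=\max\{\abs{u-u'},\abs{v-v'}\}\leq1/j$. The intervals $[v-r,v+r]$ and $[v'-r,v'+r]$ overlap in length at least $r$. So their intersection contains a number $v''$ for which both $h_1=(u,v'')$ and $h_2=(u',v'')$ are in $G$.

Put $h_0=h$ and $h_3=p$, and let $x_i$ be the $x$-coordinate of $h_i$. Consecutive points $h_i,h_{i+1}$ lie on a common coordinate line, at a distance $O(r)$, and
\[R(h,p)=\sum_{i=0}^2\Big(R(h_i,h_{i+1})+\big(\theta(h_i)-\theta(h)\big)(x_{i+1}-x_i)\Big).\]
Hence \eqref{eq:lines} yields
\begin{equation}\label{eq:whitney}
\abs{\theta(p)-\theta(h)}\leq C\abs{p-h},\qquad\abs{R(h,p)}\leq C\abs{p-h}^2,
\end{equation}
with distances measured in the $(x,\tau)$-plane. Since $\theta$ and $R$ are bounded, after enlarging $C$ these estimates hold for all $h,p\in G_j$. By continuity they hold on the closure of $G_j$.

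\subsubsection{Extension}
By \eqref{eq:whitney} and Whitney's extension theorem \cite[Ch.~VI, Theorem 4]{stein}, there is a function $\psi$ on $\R^2$ with Lipschitz gradient such that $\psi=\varphi$ and $\nabla\psi=(\theta,0)$ on $G_j$. A function with Lipschitz gradient agrees with a $C^2$ function $g$ outside a set of arbitrarily small measure \cite[3.1.15]{federer}. At the density points of the set $\{\psi=g\}$ the gradients agree too.

So almost every point of $G_j\cap\{\psi=g\}$ satisfies $g=\varphi$ and $\partial_\tau g=0$. In other words, it lies in the vertical part of the $C^2$ surface $y=g(x,\tau)$. Countably many such surfaces cover almost all of $G_j$. Since null sets of the $(x,\tau)$-plane correspond to subsets of $S$ of zero area, assertion (1) is proved.

\subsection{The statement about measures}
Necessity follows from (1), because $\mu\ll\Hm^3$. Conversely, let $\mu$ be carried by the vertical parts $V_1,V_2,\ldots$ of $C^2$ surfaces. Choose finitely many compact sets $Q_i\subseteq V_i\setminus\bigcup_{j<i}V_j$ of total mass as close to one as desired. They are finite dimensional and at positive distances from each other, so their union is finite dimensional. \qed

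\section{The $k$-NN rule in submanifolds}\label{s:mfd}

Here we prove Theorem \ref{th:mfd}. The form $\sum dx_i\wedge dy_i$ vanishes on $T_hS$ exactly when $\pi(T_hS)$ is isotropic.

Suppose that this is so at every point. By Proposition \ref{p:sufficient}, the compact sets $S_j=S\cap\bar B_j(0)$ are finite dimensional. A star in $S_j$ of radius $<1$ with hub in $S$ has its hub in $S_{j+1}$. So $S_j$ has finite Nagata dimension in $S$, and $S$ is sigma-finite dimensional.

Conversely, let $S$ be a countable union of closed finite dimensional sets $X_j$. Let $U$ be the open set of points $h\in S$ at which $\pi(T_hS)$ is not isotropic. By the Baire category theorem, the points interior to some $X_j$, relative to $S$, are dense in $U$. By Lemma \ref{l:tangent}, each such point of $U$ is characteristic. By continuity, the restriction of $\alpha$ to $U$ is zero. Since $S$ is of class $C^2$, so is the restriction of $d\alpha=4\sum dx_i\wedge dy_i$. By the definition of $U$, this means that $U$ is empty. \qed

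\section{The Carnot--Carath\'eodory metric}\label{s:cc}

We turn to Theorem \ref{th:cc}. A curve is \emph{horizontal} if $\alpha$ vanishes along it, and its length is the Euclidean length of its projection under $\pi$. The distance $d_c(p,q)$ is the least length of a horizontal curve from $p$ to $q$. It is left-invariant and bi-Lipschitz equivalent to $d$, so the two metrics define the same packing and Hausdorff dimensions.

We need two standard facts about a point $p=(z,t)$ with $z\neq0$ and $t\neq0$; see \cite{HZ}. First, the function $f_p=d_c(p,\cdot)$ is smooth near $0$. Second, the geodesic from $0$ to $p$ projects to a circular arc from $0$ to $z$, whose central angle $\phi\in(0,2\pi)$ satisfies
\[\frac{\abs t}{\abs z^2}=\frac{\phi-\sin\phi}{2\sin^2(\phi/2)}.\]
The initial unit velocity of the geodesic is therefore $(v,0)$, with $\langle v,\hat z\rangle=\cos(\phi/2)$.

The function $f_p$ decreases at unit rate along the geodesic. It is also $1$-Lipschitz along each horizontal line $\lambda\mapsto(\lambda w,0)$, $\abs w=1$. So its gradient at $0$ with respect to the first $2n$ coordinates is $-v$, and
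\begin{equation}\label{eq:cc}
f_p(w,s)-f_p(0)=-\langle v,w\rangle+O(\abs s)+o(\abs w).
\end{equation}

Let $X$ be finite dimensional for $d_c$, and let $h\in X$. We claim that $D_X(h)$ is empty. The argument follows the idea of Rigot \cite{rigot}. Suppose that $p_j=(z_j,t_j)\in h^{-1}X$ is an intermediate sequence with $\hat z_j\to e$. The corresponding angles tend to $2\pi$, so the velocities satisfy $v_j\to-e$. Since $t_j/\abs{z_j}\to0$, formula \eqref{eq:cc} shows that, for each large $i$,
\[\lim_{j\to\infty}\frac{d_c(p_i,p_j)-d_c(p_i,0)}{\abs{z_j}}=-\langle v_i,e\rangle>0.\]
As in Lemma \ref{l:deflect}, we extract infinite stars with hub $0$ and arbitrarily small radii, a contradiction.

Proposition \ref{p:packing} with $\ell=0$ now bounds the packing dimension of $X$ by $2n$. The bound passes to countable unions.

On the vertical axis, $d_c$ is a constant times $\abs{t-s}^{1/2}$. So the axis has dimension $2$, and its balls are the usual intervals, whence it is finite dimensional. This gives sharpness for $n=1$. \qed

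\section{Relative Nagata dimension cannot be replaced by the intrinsic one}\label{s:preiss}

The construction in \cite{P} starts from a non-empty closed set $\Upsilon\subseteq\Omega$ no non-empty relatively open part of which has finite Nagata dimension \emph{in $\Omega$}. Such a set exists whenever the complete separable space $\Omega$ is not sigma-finite dimensional. A remark in \cite[Section 3]{P} observes that Preiss \cite{preiss} appears to assert the same with the dimension taken \emph{in $\Upsilon$}, and that no proof of this is available. The stronger statement is false. This has no effect on Theorem \ref{th:P}.

\begin{prpstn}
There is a compact set $\Omega\subseteq\Hg^1$ that is not sigma-finite dimensional, although every non-empty closed $\Upsilon\subseteq\Omega$ has a non-empty relatively open subset of finite Nagata dimension in $\Upsilon$.
\end{prpstn}

\begin{proof}
We first show that the plane $\{y=1\}$ contains arbitrarily large stars with hub $0$. Suppose that finitely many points $q=(w,s)$, with $w=(-a',1)$ and $s>0$, have been chosen. Take $a$ larger than all the numbers $a'+s$, and put $z=(-a,1)$, so that $\omega(w,z)=a-a'>s$. For $p=(z,t)$ with $t>0$, inequality \eqref{eq:key} gives
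\[d(p,q)^4-\norm p^4\geq2ts-4\abs z^3\abs w.\]
For large $t$ we thus have $d(p,q)>\norm p>\norm q$ for all the earlier points $q$, and $p$ can be added to them.

A left translation moves these stars into the plane $\{y=0\}$, with the hub outside it. This plane is a subgroup invariant under dilations. Hence each of its non-empty open subsets contains arbitrarily large stars of arbitrarily small radii, with hubs off the plane.

Let $P=\{(x,0,t)\colon0\leq x,t\leq1\}$. List a countable base of non-empty open subsets of $P$ as $(U_j)_{j\geq2}$, with every set appearing infinitely often. Choose in $U_j$ a star of $j$ points and radius $<1/j$, whose hub $h_j$ is off the plane. Put $\Omega=P\cup\{h_j\colon j\geq2\}$. Since $0<d(h_j,P)\to0$, the set $\Omega$ is compact and each $h_j$ is isolated in it.

If $\Omega$ is a countable union of closed sets, then one of them contains some $U_j$, by the Baire category theorem in $P$. That set has infinite Nagata dimension in $\Omega$. So $\Omega$ is not sigma-finite dimensional.

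Finally, let $\Upsilon\subseteq\Omega$ be closed and non-empty. If it contains some $h_j$, then $\{h_j\}$ is the required open subset. Otherwise $\Upsilon\subseteq P$, and $\Upsilon$ itself is finite dimensional by Proposition \ref{p:sufficient}.
\end{proof}

\end{document}
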